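# Root-n Inference in Generalized Additive Partial Linear Models for Clustered Data with Polynomially Many Nonparametric Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many nonparametric components a marginal generalized additive partial linear model can contain before root-$n$ inference on its linear part becomes impossible. No sparsity is assumed. The clusters are i.i.d. and of fixed size, the link is smooth, the predictor is bounded, the design is uniformly nondegenerate, and responses and covariates satisfy moment bounds of every order. Suppose that the additive components, and those of the least favorable direction for a given contrast, lie in a fixed Hölder ball of order $d>1/2$. We construct a bias-corrected spline GEE estimator of the contrast that is asymptotically normal, with the usual sandwich variance, for up to $n^{1-\epsilon}$ linear covariates and $n^{\gamma}$ components whenever $\gamma<(4d-1)/(4d+2)$. For any larger exponent, no estimator is uniformly root-$n$ consistent. We also allow the least favorable direction to have a different smoothness, or none. For the logit link, and every link whose mean function is neither affine nor exponential, we determine the critical exponent in all of these cases.

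*Key words and phrases:* Bias correction, clustered data, GEE, high dimension, minimax lower bound, polynomial splines.

## 1. Introduction

Generalized estimating equations (GEE, Liang and Zeger (1986)) fit a regression to correlated responses without a model for their joint law. In the marginal generalized additive partial linear model (GAPLM), $p$ covariates enter the predictor linearly and $q$ others enter through unknown smooth functions. The second group often consists of confounders, and an analyst would like to adjust for as many of them as the data permit.

Building on Wang (2011), Lian, Liang and Wang (2014, Theorem 3.2) proved that the spline GEE estimator of the linear part is asymptotically normal when $q$ is fixed and $p^3/n\to0$, where $n$ is the number of clusters. They left diverging $q$ open. Wang, Xue, Qu and Liang (2014) obtained normality for $q=o(\log n)$ and $p=o(n^{1/5})$, allowing the conditioning of the design to deteriorate with $q$. For a well-conditioned design and components of smoothness $d$, the squared error of the fitted predictor has order $qn^{-2d/(2d+1)}$. The usual $o(n^{-1/4})$ requirement for orthogonal scores (Chernozhukov et al. (2018)) then reads $q=o(n^{(2d-1)/(4d+2)})$.

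We find the exact exponent under the conditions of Section 3. Let the components lie in a fixed Hölder ball of order $d>1/2$, and those of the least favorable direction in one of order $d'$. Put

$$
\gamma^*=\begin{cases}
(4d-1)/(4d+2), & d'\ge d,\\
(2d+2d'-1)/(2d+2d'+2), & (2d-1)/4\le d'\le d,\\
(2d-1)/(2d+1), & d'\le (2d-1)/4,\ \text{or no smoothness assumed}.
\end{cases}\tag{1.1}
$$

For $q\asymp n^\gamma$ with $\gamma<\gamma^*$, and $p\le n^{1-\epsilon}$, we give a root-$n$ asymptotically normal estimator with a consistent standard error. For $\gamma>\gamma^*$ no estimator is uniformly root-$n$ consistent, even if $p=1$. This converse holds for every link when $d'\le d$. When $d'>d$ it holds for every mean function that is neither affine nor exponential. For example, if $d=d'=2$, the limit is $q=n^{0.7}$, against $n^{0.3}$ for first-order orthogonal scores.

Several earlier results are close. For independent data and the identity link, the bias of series least squares is a product of two approximation errors (Donald and Newey (1994)), and the number of terms may be proportional to $n$ (Cattaneo, Jansson and Newey (2018)). When $E(X|W)$ is itself additive, that theory essentially gives our upper bound in this special case. The smoothness thresholds that arise for $q=1$ are those of Robins et al. (2008, 2009). For nonlinear equations with many parameters, the jackknife reaches dimension about $n^{2/3}$ (Lin et al. (2024)). Corrections of arbitrary order are developed by Koltchinskii and Li (2023), Chang and Kuchibhotla (2026) and Bonhomme et al. (2026).

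We take from Koltchinskii and Li (2023) the device of evaluating a Taylor polynomial at independent estimators. We take from Newey and Robins (2018) the use of undersmoothed nuisance estimates from separate samples. The Taylor device needs nearly unbiased inputs, which GEE does not supply. We produce them by a recursion that lowers the bias at each stage while keeping the fitted splines free of spikes.

Section 2 defines the estimator and Section 3 gives its asymptotic properties. Section 4 gives the lower bound, Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Estimation Procedures

We observe $n$ independent copies of a cluster $Z=(Y,X,W)$ of fixed size $m$. Here $Y\in\mathbb R^m$, $X$ is $m\times p$ with rows $X_j^T$, and $W\in[0,1]^{m\times q}$. The model is

$$
E(Y_j\mid X,W)=\mu(\theta_{0j}),\qquad \theta_{0j}=\alpha_0+X_j^T\beta_0+\sum_{l=1}^q\alpha_l(W_{jl}).
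$$

Call $g_l$ *centered* if $\sum_jEg_l(W_{jl})=0$, and take the $\alpha_l$ centered. The target is $a^T\beta_0$ for a given unit vector $a$. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_k$ for the $L^k$ norm of a random element, and $\|\cdot\|_{(d)}$ for the Hölder norm of order $d$ on $[0,1]$.

A bound on $|\theta_{0j}|$ is taken as known. We alter $\mu$ outside a slightly larger interval so that $\dot\mu$ is smooth, positive, and constant off a compact set. This leaves the model unchanged. For $\theta\in\mathbb R^m$ and a working correlation matrix $\widehat R$, let $A(\theta)=\mathrm{diag}\{\dot\mu(\theta_j)\}$ and

$$
G(\theta)=A^{1/2}(\theta)\widehat R^{-1}A^{-1/2}(\theta)\{Y-\mu(\theta)\},\qquad Q(\theta)=A^{1/2}(\theta)\widehat R^{-1}A^{1/2}(\theta).
$$

A *batch* consists of $n_0=\lfloor n/\log n\rfloor$ clusters. Each occurrence of $\mathbb P$ denotes the average over a batch used nowhere else. A *copy* of a statistic is obtained by recomputing it on new batches, retaining the objects declared *fixed*. The matrix $\widehat R$ is fixed.

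Let $B_1,\dots,B_K$ be B-splines with equally spaced knots, of order at least the smoothness indices $d,d'$ of Section 3. Fix $\bar B_{lk}=\mathbb P\,m^{-1}\sum_jB_k(W_{jl})$. Let $N=1+p+qK$, and let $U$ be the $m\times N$ matrix with rows

$$
\big(1,\ X_j^T,\ \sqrt K\{B_k(W_{jl})-\bar B_{lk}\}_{l\le q,\,k\le K}\big).
$$

For $b\in\mathbb R^N$, denote the spline coordinates by $b_{lk}$ and put $[b]=\sqrt K\max_{l,k}|b_{lk}|$. Let $P$ be the orthogonal projection that subtracts from each block $(b_{lk})_{k\le K}$ its average. Let $\bar a=(0,a^T,0)^T\in\mathbb R^N$.

For a small $\epsilon\in(0,1/2]$, set $\kappa=\epsilon\min(d,1)/10$, $\tau=n^{-\kappa}$ and $J=\lceil1/\kappa\rceil$. We use two operations. Given $b_0,\dots,b_J$, the *Taylor statistic* of a function $F(\theta)$, which may depend on $Z$, is

$$
\widehat F=\sum_{j=0}^J\frac1{j!}D^jF(Ub_0)\big[U(b_1-b_0),\dots,U(b_j-b_0)\big].
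$$

The *reset* $\mathcal R(b;z,c,\lambda)$ replaces $b_{lk}$ by $c_{lk}$ wherever $\sqrt K|z_{lk}-c_{lk}|>3\lambda$, and keeps the other coordinates of $b$. It is affine in $b$.

**Step 1 (initial estimator).** Let $\tilde b$ solve $\mathbb PU^T\{Y-\mu(Ub)\}=0$ in the range of $P$, with $\tilde b=0$ if there is no unique solution. Let $c_{lk}$ be the average of $\tilde b_{lk'}$ over $|k'-k|\le Kn^{-\epsilon/3}$. Put
$$b^{(0)}=\mathcal R(\tilde b;\tilde b,c,\tau),\qquad \widehat H=\mathbb PU^TQ(Ub^{(0)})U.$$
Fix these objects. Write $\widehat H^+$ for the Moore–Penrose inverse.

**Step 2 (predictor).** For $t=1,\dots,J$, form $\widehat G$ from copies $b_0,\dots,b_J$ of $b^{(t-1)}$, and let
$$b^+=Pb_1+\widehat H^+\,\mathbb P(U^T\widehat G).$$
Compute one further copy $z_t$ of $b^+$ and fix it. Define $b^{(t)}=\mathcal R(b^+;z_t,c,\tau)$.

**Step 3 (least favorable direction).** Let $w^{(0)}=0$. For $t=1,\dots,J$, form $\widehat Q$ from $J+1$ new copies of $b^{(J)}$, take a copy $w$ of $w^{(t-1)}$, and let
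$$w^+=Pw+\widehat H^+\{\bar a-\mathbb P(U^T\widehat QUw)\}.$$
Compute one further copy $z_t'$ of $w^+$ and fix it. Define $w^{(t)}=\mathcal R(w^+;z'_t,0,\zeta\log n)$, with $\zeta$ as in Section 3.

**Step 4 (final estimator).** Form $\widehat G$ from new copies $b_0,\dots,b_J$ of $b^{(J)}$. Take $w=w^{(J)}$, or skip Step 3 and take $w=\widehat H^+\bar a$. With $\mathbb P_*$ the average over all unused clusters, put

$$
\widehat\beta_a=\bar a^Tb_1+\mathbb P_*(w^TU^T\widehat G),\qquad \widehat\sigma^2=\mathbb P_*(w^TU^T\widehat G)^2 .
$$

The number of batches depends only on $J$, so $\mathbb P_*$ uses $n-o(n)$ clusters.

To estimate an unstructured correlation matrix, first run Steps 1 and 2 on separate batches under working independence. Then set

$$
\widehat R=\mathbb P\widehat F,\qquad F(\theta)=A^{-1/2}(\theta)\{Y-\mu(\theta)\}\{Y-\mu(\theta)\}^TA^{-1/2}(\theta),\tag{2.1}
$$

with $\widehat F$ formed from copies of $b^{(J)}$.

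## 3. Main Theoretical Results

Let $\mathcal F$ consist of the vectors $f=(f_1,\dots,f_m)^T$ with $f_j=\gamma_0+X_j^T\gamma+\sum_lg_l(W_{jl})$ and centered $g_l\in L^2[0,1]$. Put $\|f\|_{\mathcal F}^2=\gamma_0^2+|\gamma|^2+\sum_l\int g_l^2$.

The function $\mu$, the indices $d,d'>0$ and the constants $C,C_k$ do not depend on $n$. The law of $Z$, the vector $a$, the radii $L,L'\in(0,1]$ and the number $\zeta\ge1$ may depend on $n$. The main case is $\zeta=L=L'=1$.

**(C1)** $|X_j|\le C\sqrt p\log n$, and each $W_{jl}$ has a density between $1/C$ and $C$.

**(C2)** For all $f\in\mathcal F$ and $k\ge2$,
$$C^{-1}\|f\|_{\mathcal F}\le\|f\|_2\le C\|f\|_{\mathcal F},\qquad \|f\|_k\le C_k\big(\zeta\|f\|_{\mathcal F}+\max_l\|g_l\|_\infty\big).$$

**(C3)** $|\theta_{0j}|\le C$, $\mu$ is infinitely differentiable and $\dot\mu>0$. Also $\|Y\|_k\le C_k$ for all $k$, and the eigenvalues of $\mathrm{Cov}(Y\mid X,W)$ lie in $[1/C,C]$.

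**(C4)** $\|\alpha_l\|_{(d)}\le CL$ for all $l$.

**(C5)** $\widehat R$ is symmetric and is computed from $o(n)$ clusters not used elsewhere. It satisfies $|\widehat R-\bar R|=O_p(n^{-1/4})$ for a nonrandom symmetric $\bar R$ with eigenvalues bounded away from $0$ and $\infty$.

Let $A_0=A(\theta_0)$ and $Q_0=A_0^{1/2}\bar R^{-1}A_0^{1/2}$. By (C2), $\mathcal F$ is a Hilbert space under $E(f^TQ_0f')$. The *least favorable direction* is the unique $v\in\mathcal F$ with

$$
E(v^TQ_0f)=a^T\gamma\quad\text{for all }f\in\mathcal F,\tag{3.1}
$$

where $\gamma$ is the coefficient of $X$ in $f$. Let $\Gamma$ be the columnwise projection of $X$ on the subspace $\gamma=0$, and let $\mathcal H=E(X-\Gamma)^TQ_0(X-\Gamma)$. Then $v=(X-\Gamma)\mathcal H^{-1}a$. Let $v_K$ be the projection of $v$ on $\{Ub:b\in\mathbb R^N\}$. Our last condition is optional.

**(C6)** The additive components $h_l$ of $v$ satisfy $\|h_l\|_{(d')}\le C\zeta L'$.

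**Remark 3.1.** The first part of (C2) is the population form of the usual eigenvalue condition on the spline design. By Rosenthal's inequality, (C2) holds with $\zeta=1$ in the following example. The columns of $W$ are independent, the law of $W_{jl}$ does not depend on $j$, $\mathrm{Cov}(X_j|W)\ge I/C$, and $\|X_j^T\gamma\|_k\le C_k|\gamma|$. We do not assume that $E(X|W)$ is additive.

Write $r=L\sqrt qK^{-d}$ and $r'=L'\sqrt qK^{-d'}$. Throughout this section,

$$
K\ge n^\epsilon,\qquad \zeta^2N\le n^{1-\epsilon},\qquad \zeta r^2\le n^{-1/2-\epsilon}.\tag{3.2}
$$

**Proposition 3.1.** *Under (C1)–(C4) and (3.2), the estimator (2.1) satisfies (C5) with $\bar R=EF(\theta_0)$.*

**Theorem 3.1** (Asymptotic normality). *Assume (C1)–(C5), (3.2), and one of the following.*

*(i) Condition (C6) holds, $\zeta r'\le n^{-\epsilon}$ and $\zeta rr'\le n^{-1/2-\epsilon}$. In this case take $w=w^{(J)}$ and $v_*=v$.*

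*(ii) $r\le n^{-1/2-\epsilon}$. In this case take $w=\widehat H^+\bar a$ and $v_*=v_K$.*

*Let $\psi(Z)=v_*^TA_0^{1/2}\bar R^{-1}A_0^{-1/2}\{Y-\mu(\theta_0)\}$ and $\sigma^2=E\psi^2$. Then $\sigma\asymp1$, $\widehat\sigma-\sigma\to0$ in probability, and*

$$
\sqrt n(\widehat\beta_a-a^T\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1),\qquad \frac{\sqrt n(\widehat\beta_a-a^T\beta_0)}{\widehat\sigma}\xrightarrow{d}N(0,1).
$$

**Remark 3.2.** Suppose $\mathrm{Cov}(Y|X,W)=A_0^{1/2}R_0A_0^{1/2}$. Then (2.1) estimates $R_0$, and in case (i)
$$\sigma^2=a^T\mathcal H^{-1}\mathcal M\mathcal H^{-1}a,\qquad \mathcal M=E(X-\Gamma)^TA_0^{1/2}\bar R^{-1}R_0\bar R^{-1}A_0^{1/2}(X-\Gamma).$$
This is the sandwich formula of Lian, Liang and Wang (2014), with one difference. We project on additive functions common to all cluster members, as the model requires, whereas their definition lets the functions vary with $j$.

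**Remark 3.3.** Let $q$ be fixed and $|X_j|\le C\sqrt p$. Then the second part of (C2) holds with $\zeta=\sqrt p$. So does (C6), with $d'=d$ and $L'=1$, if the components of all columns of $\Gamma$ lie in a fixed Hölder ball. If $K_0$ satisfies the conditions $p^3/n\to0$, $pK_0^2/n\to0$ and $np/K_0^{4d}\to0$ of Lian, Liang and Wang, then $K=\lceil K_0n^{1/6}\rceil$ satisfies (3.2) and (i) for small $\epsilon$. Their range of dimensions is therefore covered, although we require more moments of $Y$ and more derivatives of $\mu$.

To eliminate $K$, define the approximation errors at a total of $n$ basis functions,

$$
\rho=L\sqrt q\,(q/n)^d,\qquad \rho'=\min\{1,\ L'\sqrt q\,(q/n)^{d'}\}.
$$

Set $\rho'=1$ when (C6) is not assumed.

**Corollary 3.1.** *Assume (C1)–(C5), and optionally (C6), with $\zeta=1$. Suppose that, for some $\epsilon_0>0$,*
$$p+q\le n^{1-\epsilon_0},\qquad \rho(\rho+\rho')\le n^{-1/2-\epsilon_0}.$$
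*Then the conclusions of Theorem 3.1 hold for suitable $\epsilon$ and $K$. If also $\rho'\le n^{-\epsilon_0}$, they hold with $v_*=v$.*

## 4. Sharpness of the Growth Condition

Let $p=a=\zeta=1$, $\bar R=I$ and $q\le n$. Let $\mathcal P_n$ be the class of laws satisfying (C1)–(C4), and (C6) if it is assumed. The constants $C,C_k$ are taken large enough, depending only on $\mu$ and $m$.

**Theorem 4.1.** *Suppose that for some $\epsilon>0$ and each large $n$, either*

*(a) $\rho'\min(\rho,\rho')\ge n^{-1/2+\epsilon}$, or*

*(b) $\rho^2\ge n^{-1/2+\epsilon}$ and $\ddot\mu/\dot\mu$ is not constant.*

*Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{\mathcal P_n}\ \Pr\big(|\widehat\beta-\beta_0|\ge n^{-1/2+c}\big)\ge\tfrac12 .$$

In this theorem $\mu$ is the unaltered mean function. The proof uses responses with two values, which are Bernoulli for the logit link.

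**Remark 4.1.** If $\ddot\mu/\dot\mu$ is not constant, then $\rho(\rho+\rho')\ge n^{-1/2+\epsilon}$ implies (a) or (b) with a smaller $\epsilon$. For an arbitrary link it implies (a), again with a smaller $\epsilon$, whenever $\rho'\ge\min(\rho,1)$. This covers $d'\le d$ with $L'\ge L$, and the case without (C6). In all these cases the condition on $\rho(\rho+\rho')$ in Corollary 3.1 is sharp up to an arbitrarily small power of $n$. Solving $\rho(\rho+\rho')\asymp n^{-1/2}$ with $L=L'=1$ gives (1.1).

## 5. Conclusions and Discussions

Two terms limit the number of components. The product $\rho\rho'$ measures confounding by features too fine to be fitted. The square $\rho^2$ comes from the curvature of the link, and it remains even when $v$ has no additive components. It is a nonparametric counterpart of the omitted-covariate bias of Gail, Wieand and Piantadosi (1984), which also vanishes for linear and exponential means.

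Our results determine the critical exponent, but not the behavior at it. For the identity and log links with $\rho'$ much smaller than $\rho$, we do not claim that our sufficient condition is necessary. The tuning depends on the smoothness and on $\zeta$. Finally, the number of batches is bounded but very large, so the estimator shows what is attainable and is not proposed for moderate samples.

## 6. Proofs

We use three standard results.

* **B-splines** (de Boor (2001), Chapters IX–XII). We have $B_k\ge0$, $\sum_kB_k=1$ and $\int(\sum_kc_kB_k)^2\asymp K^{-1}\sum_kc_k^2$. If $\|g\|_{(s)}\le1$ and $s$ does not exceed the spline order, there are $c_k$ with $\|g-\sum_kc_kB_k\|_\infty\le CK^{-s}$ and $|c_k-g(k/K)|\le CK^{-\min(s,1)}$.
* **Rosenthal (1970).** For independent mean-zero $\xi_i$ and $k\ge2$, $\|\sum\xi_i\|_k\le C_k\{(\sum E\xi_i^2)^{1/2}+(\sum E|\xi_i|^k)^{1/k}\}$.
* **Matrix Bernstein** (Tropp (2015), Chapter 6). For $N\times N$ matrices with $0\le M(Z)\le \ell I$ and $|EM|\le C$, we have $E|\mathbb PM-EM|\le C'(x^{1/2}+x)$, where $x=\ell\log(2N)/n_0$.

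### Preliminary Lemmas

Until the proof of Theorem 4.1, assume (C1)–(C5) and (3.2). We condition on the fixed objects in the order in which they are computed. Each satisfies the bounds stated for it with probability tending to one, and we then work on that event. The first such event is $|\widehat R-\bar R|\le n^{-1/4}\log n$.

Expectations refer to the remaining batches and to a new independent cluster $Z$. The symbol $E_Z$ integrates over $Z$ only. No constant depends on the fixed objects.

Adapting a notation from random matrix theory, we write $\xi\prec\phi$, or $\xi=O_\prec(\phi)$, if $\|\xi\|_k\le C_{k,\eta}n^\eta\phi$ for every $k$ and every $\eta>0$. Hölder's inequality allows such bounds to be multiplied. With $\delta=r+n^{-1}$, (3.2) gives

$$
\zeta\sqrt{N/n}\le n^{-\epsilon/2},\qquad \zeta\delta\le2n^{-\epsilon/2},\qquad \delta\le2n^{-1/4-\epsilon/2},\qquad \tau^J\le n^{-1}.\tag{6.1}
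$$

**Lemma 6.1.** *With probability tending to one, $UP=U$, $|U|\le C\sqrt N\log n$, and for all $b$,*
$$\|Ub\|_2\asymp|Pb|,\qquad \|Ub\|_k\le C_k(\zeta|b|+[b]).$$
*There is $b^\circ=Pb^\circ$, with $X$-block $\beta_0$, such that $\|\theta_0-Ub^\circ\|_2\le Cr$, $\|\theta_0-Ub^\circ\|_k\le C_k\zeta r$, and*
$$\sqrt K|b^\circ_{lk}-b^\circ_{lk'}|\le C\{(|k-k'|+1)/K\}^{\min(d,1)}.$$
*Under (C6) there is $w^\circ=Pw^\circ$ with $\|v-Uw^\circ\|_2\le C\zeta r'$ and $[w^\circ]\le C\zeta$.*

*Proof.* The first two claims follow from (C1), $\sum_kB_k=1$ and $\sum_kB_k^2\le1$.

Let $U^*$ be $U$ with $\bar B_{lk}$ replaced by its expectation. Then $Ub=U^*b+(u^Tb)1_m$, where $u=Pu$ and $E|u|^2\le qK/n_0\to0$. The $l$th component $g_l$ of $U^*b$ is centered, and $\|g_l\|_\infty\le2[b]$. By the density bounds and B-spline stability,
$$\int g_l^2\asymp\min_{x\in\mathbb R}\int(g_l-x)^2\asymp\sum_k(Pb)_{lk}^2.$$
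Now (C2) gives the two norm bounds.

Approximate each $\alpha_l$ by a spline as above, center the errors, and absorb all constants in the intercept. The centered errors are bounded by $CLK^{-d}$, so (C2) gives the bounds on $\theta_0-Ub^\circ$. The bound on coefficient differences follows from the bound on $c_k-g(k/K)$ and (C4). The same construction applied to $v$ gives $w^\circ$. □

By duality, $|E_Z(U^Tf)|\le C(E_Z|f|^2)^{1/2}$ for any $f$. We use this without further mention.

**Lemma 6.2.** *Let $\Xi\prec\phi$ and $f\prec n^2$ be functions of $Z$ and of data $\mathcal D$.*

*(a) If $\Xi$ is $m\times m$, then $E_Z(U^T\Xi U)\prec\phi$.*

*(b) $\||\Xi||f|\|_2\prec\phi(\|f\|_2+n^{-1})$.*

*(c) If $\Xi\in\mathbb R^m$ and the batch is independent of $\mathcal D$, then $(\mathbb P-E_Z)(u^TU^T\Xi)\prec\phi n^{-1/2}$, uniformly over nonrandom unit vectors $u$.*

*Proof.* For every $k$ and $\eta>0$, the $L^k$ norm of $\phi^{-1}|\Xi|1\{|\Xi|>n^\eta\phi\}$ decays faster than any power of $n$. Splitting at this event proves (a) and (b).

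For (c), apply Rosenthal's inequality given $\mathcal D$. The variance term is $O_\prec(\phi n^{-1/2})$, by (a) applied to $\Xi\Xi^T$. The other term is $O_\prec(\phi\sqrt N n^{-1+1/k})$, which is no larger once $k\ge2/\epsilon$. □

Say that a random vector $b$ has *spread* $\phi$ if $u^T(b-Eb)\prec\phi$ uniformly over nonrandom unit vectors $u$. In that case

$$
b-Eb\prec\phi\sqrt N,\qquad U(b-Eb)\prec\phi\sqrt N,\qquad [b-Eb]\prec\phi\sqrt K.\tag{6.2}
$$

The second bound follows by conditioning on $Z$. The third holds because a maximum of $N\le n$ terms costs a factor $n^{1/k}$ in $L^k$. If a random matrix $M\prec\phi'$ is independent of $b$, then $M(b-Eb)$ has mean zero and spread $\phi\phi'$.

**Lemma 6.3.** *Let $b_0,\dots,b_J$ be independent, with mean $\bar b$ and spread $n^{-1/2}$, and let $U\bar b\prec1$. Let $F$ be $G$, $Q$ or the function in (2.1). Then*
$$\widehat F=F(U\bar b)+\sum_{i=1}^J\Lambda_iU(b_i-\bar b)+O_\prec(n^{-5}).$$
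*Here $\Lambda_i$ is a linear map depending only on $(Z,b_0,\dots,b_{i-1})$. Moreover $\Lambda_1=DF(U\bar b)+O_\prec(\tau)$, and $\Lambda_i\prec\tau$ for $i\ge2$.*

*Proof.* Each derivative of $F$ is bounded by a multiple of $(1+|Y|+|\theta|)^2$. By (6.1) and (6.2), $U(b_i-\bar b)\prec n^{-\epsilon/2}$.

The statistic $\widehat F$ is affine in each of $b_1,\dots,b_J$. Replace $b_J,b_{J-1},\dots,b_1$ in turn by $\bar b$. The change on replacing $b_i$ is $\Lambda_iU(b_i-\bar b)$, with the stated dependence. Apart from the term $DF(Ub_0)$ in $\Lambda_1$, every term of every $\Lambda_i$ contains a factor $O_\prec(n^{-\epsilon/2})$.

What remains is the Taylor polynomial of $F$ at $Ub_0$, evaluated at $U\bar b$. Its error is $O_\prec(n^{-\epsilon(J+1)/2})=O_\prec(n^{-5})$. □

**Lemma 6.4.** *If $[c-x]\le\lambda$ and $[z-b]\le\lambda$, then $b'=\mathcal R(b;z,c,\lambda)$ satisfies $|b'-x|\le|b-x|$ and $[b'-x]\le5\lambda$.*

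*Proof.* At a replaced coordinate, $\sqrt K|b_{lk}-c_{lk}|>2\lambda$. Hence $\sqrt K|b_{lk}-x_{lk}|>\lambda\ge\sqrt K|c_{lk}-x_{lk}|$. At a retained spline coordinate, $\sqrt K|b_{lk}-x_{lk}|\le\lambda+3\lambda+\lambda$. □

Let $H=EU^TQ(\theta_0)U$, so that $P/C\le H\le CP$.

**Lemma 6.5.** *With probability tending to one, $[c-b^\circ]\le\tau$, $|b^{(0)}-b^\circ|\le\tau/\zeta$, $[b^{(0)}-b^\circ]\le5\tau$ and $\widehat H-H\prec\tau$. In particular, $\widehat H^+\widehat H=P$ and $|\widehat H^+|\le C$.*

*Proof.* Matrix Bernstein gives $\mathbb PU^TU\ge P/C$ with probability tending to one. Since $\dot\mu$ is bounded below, the equation in Step 1 is then the stationarity condition of a strongly convex function on the range of $P$. It has a unique root, and
$$|\tilde b-b^\circ|\le C|\mathbb PU^T\{Y-\mu(Ub^\circ)\}|.$$
The average on the right has mean of norm $O(r)$ and total variance $O(N\log^2n/n_0)$. Hence $|\tilde b-b^\circ|\le n^{-\epsilon/3}/\zeta$ with probability tending to one.

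Each averaging window contains at least $Kn^{-\epsilon/3}$ indices. By Cauchy–Schwarz, Lemma 6.1 and $K\ge n^\epsilon$,
$$[c-b^\circ]\le n^{\epsilon/6}|\tilde b-b^\circ|+Cn^{-\epsilon\min(d,1)/3}\le\tau.$$
Lemma 6.4 gives the bounds on $b^{(0)}$, and Lemma 6.1 then gives $Ub^{(0)}-\theta_0\prec\tau$.

By Lemma 6.2(a), the conditional mean of $\widehat H$ is $H+O_\prec(\tau)$. By matrix Bernstein, its fluctuation is $o_p(\tau)$. The last claims follow since $\widehat H=P\widehat HP$. □

If $\theta$ is a function of $(X,W)$ and $e=\theta-\theta_0$, then $E\{G(\theta)|X,W\}$ is $G(\theta)$ with $Y$ replaced by $\mu(\theta_0)$. It is therefore $O(|e|)$, and

$$
E\{G(\theta)|X,W\}=-Q(\theta_0)e+O(|e|^2),\qquad E\{DG(\theta)|X,W\}=-Q(\theta_0)+O(|e|).\tag{6.3}
$$

**Lemma 6.6.** *The vector $b^{(J)}$ has spread $n^{-1/2}$. Its mean $\bar b$ and the error $e=U\bar b-\theta_0$ satisfy $\bar b-b^\circ\prec\delta$, $\|e\|_2\prec\delta$ and $e\prec\tau$.*

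*Proof.* We show by induction that $b^{(t)}$ has spread $n^{-1/2}$ and

$$
Eb^{(t)}-b^\circ\prec\tau^{t+1}/\zeta+\delta,\qquad [Eb^{(t)}-b^\circ]\le5\tau.\tag{6.4}
$$

Lemma 6.5 gives the case $t=0$. Assume the claim for $t-1$, and write for now $\bar b=Eb^{(t-1)}$ and $e=U\bar b-\theta_0$. Lemma 6.1 and (6.1) give $e\prec\tau$. By Lemma 6.3,

$$
\begin{aligned}
b^+={}&P\bar b+\widehat H^+E\{U^TG(U\bar b)\}+O_\prec(n^{-5})\\
&+P(b_1-\bar b)+\widehat H^+(\mathbb P-E_Z)(U^T\widehat G)+\sum_{i=1}^J\widehat H^+E_Z(U^T\Lambda_iU)(b_i-\bar b).
\end{aligned}
$$

By Lemma 6.2(a) and (c), each term on the second line has mean zero and spread $n^{-1/2}$. Thus $b^+$ has spread $n^{-1/2}$.

Use (6.3) and $P\bar b-b^\circ=\widehat H^+\widehat H(\bar b-b^\circ)$ to obtain

$$
Eb^+-b^\circ=\widehat H^+\Big[(\widehat H-H)(\bar b-b^\circ)+EU^T\{Q(\theta_0)(\theta_0-Ub^\circ)+O(|e|^2)\}\Big]+O_\prec(n^{-5}).
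$$

Lemma 6.2(b) gives $\||e|^2\|_2\prec\tau(|\bar b-b^\circ|+\delta)$. Therefore
$$Eb^+-b^\circ\prec\tau|\bar b-b^\circ|+\delta.$$

Given the earlier fixed objects, $z_t$ has the law of $b^+$. By (6.2), $[z_t-Eb^+]\le\tau$ with probability tending to one. Once $z_t$ is fixed, the reset is affine and its linear part is a coordinate projection. It therefore preserves the spread and commutes with expectation. Lemma 6.4, applied to $Eb^+$, proves (6.4). Taking $t=J$ and using (6.1) and Lemma 6.1 completes the proof. □

From now on, $\bar b$ and $e$ are as in Lemma 6.6. In case (i) of Theorem 3.1, put $\delta'=\zeta r'+\zeta\delta+n^{-1/4}$. Then

$$
\delta'\le Cn^{-\epsilon/2},\qquad \zeta\delta^2\le\delta\delta'\le Cn^{-1/2-\epsilon/2}.\tag{6.5}
$$

**Lemma 6.7.** *In case (i), $w^{(J)}$ has spread $\zeta n^{-1/2}$. Its mean $\bar w$ satisfies $\|U\bar w-v\|_2\prec\delta'$ and $U\bar w\prec\zeta$.*

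*Proof.* By (3.1) and (C2), $\|v\|_2\asymp1$. Hence $|w^\circ|\le C$ and $Uw^\circ\prec\zeta$.

Let $\bar H=EU^TQ(U\bar b)U$. Lemmas 6.2(a), 6.5 and 6.6 give $\widehat H-\bar H\prec\tau$. By (3.1), $\bar a=E(U^TQ_0v)$, so

$$
\bar a-\bar Hw^\circ=EU^T\big[\{Q_0-Q(\theta_0)\}v+Q(\theta_0)(v-Uw^\circ)+\{Q(\theta_0)-Q(U\bar b)\}Uw^\circ\big]\prec\delta'.
$$

The three terms are bounded by (C5), Lemma 6.1 and Lemma 6.2(b), respectively.

We show by induction that $w^{(t)}$ has spread $\zeta n^{-1/2}$ and
$$Ew^{(t)}-w^\circ\prec\tau^t+\delta',\qquad [Ew^{(t)}-w^\circ]\le5\zeta\log n.$$
This holds for $t=0$. Suppose it holds for $w=w^{(t-1)}$, and write for now $\bar w=Ew$. Then $U\bar w\prec\zeta$ by Lemma 6.1, and $Uw\prec\zeta$ by (6.2).

Define matrices $\Xi_i$ by $\Xi_ix=(\Lambda_ix)Uw$, where the $\Lambda_i$ are those of Lemma 6.3 for $F=Q$. Then $\Xi_i\prec\zeta$, and $\Xi_i$ is independent of $b_i$. Moreover,

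$$
\begin{aligned}
w^+={}&P\bar w+\widehat H^+(\bar a-\bar H\bar w)+O_\prec(n^{-4})\\
&+(P-\widehat H^+\bar H)(w-\bar w)-\widehat H^+(\mathbb P-E_Z)(U^T\widehat QUw)-\sum_{i=1}^J\widehat H^+E_Z(U^T\Xi_iU)(b_i-\bar b).
\end{aligned}
$$

By Lemma 6.2, the second line has mean zero and spread $\zeta n^{-1/2}$. Consequently
$$Ew^+-w^\circ=\widehat H^+\{(\widehat H-\bar H)(\bar w-w^\circ)+\bar a-\bar Hw^\circ\}+O_\prec(n^{-4})\prec\tau|\bar w-w^\circ|+\delta'.$$

We have $[w^\circ]\le\zeta\log n$ for large $n$. By (6.2), $[z_t'-Ew^+]\le\zeta\log n$ with probability tending to one. Lemma 6.4 completes the induction as before. Now take $t=J$ and apply Lemma 6.1. □

### Proof of Proposition 3.1

Working independence satisfies (C5), so Lemma 6.6 applies to the preliminary run. Write

$$
\widehat R-EF(\theta_0)=(\mathbb P-E_Z)\widehat F+E_Z\{\widehat F-F(U\bar b)\}+E\{F(U\bar b)-F(\theta_0)\}.
$$

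The first term is $O_\prec(n^{-1/2})$, since $\widehat F\prec1$. So is the second, by Lemma 6.3, since $E_Z(\Lambda_iU)\prec1$ is independent of $b_i$. The third is $O_\prec(\delta)$ by Cauchy–Schwarz and Lemma 6.6. By (6.1), the sum is $o_p(n^{-1/4})$. The eigenvalue bounds follow from (C3). □

### Proof of Theorem 3.1

In both cases,

$$
w\prec1,\qquad \bar a-Hw\prec\tau,\qquad \|Uw-v_*\|_2\prec\tau.\tag{6.6}
$$

In case (i), these follow from Lemma 6.7, the identity $\bar a=E(U^TQ_0v)$, and the bound $w-\bar w\prec n^{-\epsilon/2}$ from (6.2). In case (ii), they follow from Lemma 6.5, (C5) and $v_K=U(EU^TQ_0U)^+\bar a$.

Write $\widehat\beta_a-a^T\beta_0=I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=(\mathbb P_*-E_Z)(w^TU^T\widehat G),\\
I_2&=\bar a^T(b_1-\bar b)+w^TE_Z[U^T\{\widehat G-G(U\bar b)\}],\\
I_3&=\bar a^T(\bar b-b^\circ)+w^TE\{U^TG(U\bar b)\}.
\end{aligned}
$$

*The term $I_1$.* By Lemmas 6.3 and 6.6 and (C5),
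$$\widehat G=A_0^{1/2}\bar R^{-1}A_0^{-1/2}\{Y-\mu(\theta_0)\}+O_\prec(\tau).$$
Lemma 6.2(b) and (6.6) then give

$$
\|w^TU^T\widehat G-\psi\|_2\prec\tau.\tag{6.7}
$$

The final sample is independent of $w,b_0,\dots,b_J$, and $E\psi=0$. Hence $I_1=\mathbb P_*\psi+o_p(n^{-1/2})$.

*The term $I_2$.* By Lemma 6.3,

$$
I_2=\{\bar a^T+w^TE_Z(U^T\Lambda_1U)\}(b_1-\bar b)+\sum_{i\ge2}w^TE_Z(U^T\Lambda_iU)(b_i-\bar b)+O_\prec(n^{-5}).
$$

By (6.3) and Lemma 6.2(a), $E_Z(U^T\Lambda_1U)=-H+O_\prec(\tau)$. In view of (6.6), the coefficient of each $b_i-\bar b$ is $O_\prec(\tau)$. It is also independent of $b_i$. Thus $I_2\prec\tau n^{-1/2}$.

*The term $I_3$.* We have $|E\{U^TG(U\bar b)\}|\le C\|e\|_2\prec\delta$. In case (ii), this gives $I_3\prec\delta\le2n^{-1/2-\epsilon}$.

In case (i), replacing $w$ by $\bar w$ changes $I_3$ by $O_\prec(\zeta\delta n^{-1/2})$, by the spread of $w$. Since $e\in\mathcal F$, (3.1) gives $\bar a^T(\bar b-b^\circ)=E(v^TQ_0e)$. By (6.3), what remains of $I_3$ is

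$$
E[\{Q_0v-Q(\theta_0)U\bar w\}^Te]+O(E|U\bar w||e|^2)\prec\delta'\delta+\zeta\delta^2,
$$

where we used Lemmas 6.7 and 6.2(b). By (6.1) and (6.5), $I_3=o_p(n^{-1/2})$.

*Conclusion.* Because $\mathbb P_*$ omits only $o(n)$ clusters, the stated linear expansion follows. By (C3), $\sigma\asymp\|v_*\|_2\asymp1$.

We have $v\prec\zeta$ in case (i) and $v_K\prec\sqrt N$ in case (ii). Thus $\psi\prec n^{(1-\epsilon)/2}$, and Lemma 6.2(b) gives $E\psi^4=o(n)$. Lyapunov's theorem yields normality, and Chebyshev's inequality yields $\mathbb P_*\psi^2-\sigma^2=o_p(1)$. Together with (6.7), this gives $\widehat\sigma-\sigma=o_p(1)$. □

### Proof of Corollary 3.1

Take $K=\lfloor n^{1-2\epsilon}/q\rfloor$, with $\epsilon$ small relative to $\epsilon_0$. Then $r\le C\rho n^{2d\epsilon}$, and (3.2) holds for large $n$. If $\rho'\le n^{-\epsilon_0/2}$, then $r'\le C\rho'n^{2d'\epsilon}$ and case (i) applies. Otherwise $\rho\le n^{-1/2-\epsilon_0/2}$ and case (ii) applies. If the case varies with $n$, argue along subsequences. □

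### Proof of Theorem 4.1

We use two mixtures of hypotheses, as do Robins et al. (2009). Suppose that two priors on $\mathcal P_n$ fix $\beta_0$ at two different values, and that the resulting laws of the sample are at total variation distance $o(1)$. Then any estimator errs by half the difference with probability at least $1/2-o(1)$ under some law in $\mathcal P_n$.

We take cluster members to be i.i.d., so there are $nm$ independent observations. In this proof $(Y,X,W)$ denotes one of them. We may assume $\epsilon\le1/2$. Set
$$\nu=\frac{\epsilon}{64(1+d+d')},\qquad g=n^{-1/2+\nu},\qquad K=\lceil n^{1+4\nu}/q\rceil,$$
with $d'=0$ if (C6) is absent. The two values of $\beta_0$ will differ by order $g$, which proves the theorem with $c=\nu/2$.

The response takes two fixed values. They are chosen so that $\mu(\theta)$ lies strictly between them on the compact range of $\theta$ used below. The law of $Y$ is then determined by its mean, and (C3) holds.

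*Step 1: a random additive function.* With independent standard normal coefficients $\xi=(\xi_{lk},\xi'_{lk})$, let

$$
S_l(u)=(qK)^{-1/2}\sum_{k=1}^K(\xi_{lk}\cos2\pi ku+\xi'_{lk}\sin2\pi ku),\qquad S(W)=\sum_lS_l(W_l).
$$

Let the design points be uniform on $[0,1]^q$. Given these points, the $nm$ values of $S$ have law $N(0,\Sigma)$. The diagonal entries of $\Sigma$ equal one, and the others have second moment $1/(2qK)$. In the Frobenius norm, therefore,

$$
g^2E\|\Sigma-I\|_F^2=O(n^{-2\nu}),\qquad E\|\Sigma\|_F^2=O(n).\tag{6.8}
$$

Bernstein's inequality for trigonometric polynomials gives $\|S_l\|_{(s)}\le C_sK^s\|S_l\|_\infty$. It also shows that $\|S_l\|_\infty$ is at most twice the maximum of $|S_l|$ over a grid of $O(K)$ points. By a union bound, $\max_l\|S_l\|_\infty\le q^{-1/2}\log n$ with probability tending to one. Call such $\xi$ *good*. For good $\xi$,

$$
x\le\rho n^{-\epsilon/8}\ \Rightarrow\ \|xS_l\|_{(d)}=o(L),\qquad x'\le\rho'n^{-\epsilon/8}\ \Rightarrow\ \|x'S_l\|_{(d')}=o(L'),\tag{6.9}
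$$

uniformly in $l$. The second implication is needed only under (C6).

To obtain laws in $\mathcal P_n$, restrict the prior to good $\xi$ and condition $W$ on $\mathcal G=\{|S(W)|\le\log^2n\}$. Under the uniform law, Hoeffding's inequality gives
$$\Pr(\mathcal G^c\mid W_l)\le\eta_n=2\exp\{-(\log n)^2/4\}\quad\text{for every }l.$$
These restrictions thus change the law of the sample by $o(1)$. We ignore them when computing distances.

After conditioning, the marginal densities are $1+O(\eta_n)$. A centered $g_l$ therefore has $|\int g_l|\le C\eta_n(\int g_l^2)^{1/2}$. Also, the uniform expectation of $(\gamma_0+\sum g_l)^21_{\mathcal G^c}$ is at most $(q+1)\eta_n(\gamma_0^2+\sum\int g_l^2)$. Orthogonality and Rosenthal's inequality under the uniform law now give (C2) for $\gamma=0$.

In all the laws below, $\|X\|_k\le C_k$ and $\mathrm{Var}(X|W)\ge1/C$. Hence $\|f\|_2\ge|\gamma|/C$, and the triangle inequality extends (C2) to all $\gamma$.

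*Step 2: reduction to Gaussian noise.* Let $f(z|s)$ be a probability mass function on a fixed finite set, positive at $s=0$, smooth for $|s|\le1$, and arbitrary for $|s|>1$. For a small constant $\omega>0$, put

$$
k(z|u)=f(z|0)+\omega\,\partial_sf(z|0)\,e^{1/2}\sin(u/\omega)+\omega^2\,\partial_s^2f(z|0)\{1-e^{1/2}\cos(u/\omega)\}.
$$

This is a probability mass function in $z$, bounded away from zero. If $\varepsilon\sim N(0,1)$, then

$$
Ek(z|s+\omega\varepsilon)=f(z|0)+\omega\,\partial_sf(z|0)\sin(s/\omega)+\omega^2\partial_s^2f(z|0)\{1-\cos(s/\omega)\}=f(z|s)+O(|s|^3).
$$

Thus drawing each $z_i$ from $k(\cdot|s_i+\omega\varepsilon_i)$, instead of $f(\cdot|s_i)$, costs at most $CE\sum_is_i^6$ in Kullback–Leibler divergence. When this tends to zero under both hypotheses, it suffices to compare the experiments in which $z_i$ is replaced by $u_i=s_i+\omega\varepsilon_i$.

For that comparison we use the Gaussian divergence formula, which gives

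$$
\mathrm{KL}\{N(M,tI+V)\,\|\,N(0,tI)\}\le C(|M|^2+\|V\|_F^2)\quad\text{if }t\ge\omega^2,\ V\ge-tI/2.\tag{6.10}
$$

*Step 3: case (a).* Put $x'=\rho'n^{-\epsilon/8}$, $x=g/x'$ and $\beta_1=g/(1+x'^2)$. By (a), $x\le\rho n^{-\epsilon/8}$ and $x\le n^{-1/4-\epsilon/4}$. Let $X=x'S(W)+T$, with $T\sim N(0,1)$ independent of $W$. The two hypotheses are
$$\theta_0=0\qquad\text{and}\qquad\theta_0=xS(W)-\beta_1X.$$
The covariates have the same mixture law under both.

Apply Step 2 with $z=Y$ and $s=\theta_0$. Under the first hypothesis, given the covariates, $(u_i)\sim N(0,\omega^2I)$. Under the second, Gaussian conditioning gives $(u_i)\sim N(M,\omega^2I+V)$, where

$$
M=\beta_1(\Sigma-I)(I+x'^2\Sigma)^{-1}\mathbf X,\qquad V=x^2\Sigma(I+x'^2\Sigma)^{-1},
$$

and $\mathbf X$ collects the values of $X$. Given the design points, $\mathbf X\sim N(0,I+x'^2\Sigma)$. By (6.8),
$$E|M|^2\le g^2E\|\Sigma-I\|_F^2\to0,\qquad E\|V\|_F^2\le Cnx^4\to0.$$
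By (6.10) and Pinsker's inequality, the two mixtures are at distance $o(1)$.

It remains to enforce (C1) and (C6). Condition $T$ on $|T|\le\log n$, which costs $o(1)$. Under the second hypothesis, $\theta_0=y-\beta_1T$ with $y=(x-\beta_1x')S(W)$. Under that hypothesis, multiply the conditional density of $T$ by
$$\dot\mu(-\beta_1T)/\dot\mu(y-\beta_1T)$$
and renormalize. The logarithm of this factor varies with $T$ by $O(xg\log^3n)$. The squared Hellinger distance incurred over the whole sample is therefore $O(nx^2g^2\log^6n)=o(1)$.

Under either hypothesis, the law of $T$ given $W$, weighted by $\dot\mu(\theta_0)$, now does not depend on $W$. So for some constant $t_0$, the variable $X-x'S(W)-t_0$ is orthogonal to all functions of $W$ in the weighted inner product. The direction $v$ is a bounded multiple of this variable. Conditions (C4) and (C6) follow from (6.9). The two slopes differ by $\beta_1\asymp g$.

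*Step 4: case (b).* Write $\chi=\ddot\mu/\dot\mu$, and choose $\vartheta_1,\vartheta_{-1}$ with $\chi(\vartheta_1)\ne\chi(\vartheta_{-1})$. Define the law $f(\cdot|s)$ of $z=(X,Y)$ by

$$
\Pr(X=j)=\pi(j|s)\propto1/\dot\mu(\vartheta_j+s),\qquad E(Y|X=j)=\mu(\vartheta_j+s),\qquad j=\pm1.
$$

Under the first hypothesis, take $s=\sqrt g\,S(W)$. The slope is $(\vartheta_1-\vartheta_{-1})/2$. Since $\sqrt g\le\rho n^{-\epsilon/8}$, (C4) holds by (6.9). Since $E\{X\dot\mu(\theta_0)|W\}=0$, $v$ is a multiple of $X$, and (C6) holds with all $h_l=0$.

Under the second hypothesis, draw an unobserved $s\sim N(0,g)$ for each observation, independently of $W$. In Step 2, the two laws of $(u_i)$ given the design points are $N(0,\omega^2I+g\Sigma)$ and $N(0,(\omega^2+g)I)$. By (6.8), (6.10) and $ng^3\to0$, the two laws of the sample are at distance $o(1)$.

Under the second hypothesis, $(X,Y)$ is independent of $W$ and $X$ is binary. This law therefore belongs to $\mathcal P_n$, with all $\alpha_l=h_l=0$. Write $E(Y|X=j)=\mu(\bar\vartheta_j)$ under it. A Taylor expansion in $s$ gives

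$$
\mu(\bar\vartheta_j)=\mu(\vartheta_j)+g\,\dot\mu(\vartheta_j)\{\chi(\vartheta_j)/2+\partial_s\log\pi(j|0)\}+O(g^{3/2}).
$$

Here $\partial_s\log\pi(j|0)$ equals $-\chi(\vartheta_j)$ plus a term free of $j$. The two slopes thus differ by

$$
g\{\chi(\vartheta_1)-\chi(\vartheta_{-1})\}/4+O(g^{3/2}),
$$

which has order $g$. □
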